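# The S² in Policy Elimination Is Necessary: Tight Regret Bounds for Tabular Reinforcement Learning within a Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy elimination algorithm APEVE of Qiao, Yin, Min and Wang has regret $\widetilde O(\sqrt{H^5S^2AK})$ with $O(HSA\log\log K)$ policy switches. Here $S,A,H,K$ are the numbers of states, actions, steps per episode and episodes. This exceeds the minimax rate by a factor $H\sqrt S$. However, APEVE can be started from any policy class $\Pi$. It then deploys only members of $\Pi$ and competes with the best of them.

We show that in this generality the factor $H$ can be removed and the factor $\sqrt S$ cannot. When $\Pi$ is the class of stationary policies, every algorithm confined to $\Pi$ has regret $\Omega(\sqrt{H^3S^2AK})$, even with known rewards and unlimited switching. Learning the best stationary policy therefore takes $S$ times more episodes than learning the optimal policy. Up to logarithmic factors, this separation persists in time-homogeneous MDPs. For the worst class of size $\Phi\ge(HSA)^2$ we prove a lower bound of $\Omega(\sqrt{H^3SAK\min\{S,\log\Phi\}})$. For large $K$, a variant of APEVE matches both displayed lower bounds up to universal constants, using $O(HSA\log\log K)$ switches at predetermined times.

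## 1 Introduction

When deploying a policy is expensive, the choice of policy is often restricted too. It may have to come from an approved list, be a small edit of the policy in production, or act without a clock.

Policy elimination handles both constraints. APEVE (Qiao et al., 2022) keeps a set of candidate policies, explores with members of that set, and discards those found to be suboptimal. The proof of its guarantee never requires the initial set to contain all policies. Started from a class $\Pi$, it has the same switching cost and the same regret bound relative to the best member of $\Pi$.

Qiao et al. point out a gap of $H\sqrt S$ to the minimax regret, and ask whether $\log\log K$ switching forces the $S^2$ dependence. For the class of all policies, Zhang et al. (2022) closed the gap using few batches of randomized policies. That leaves open what is possible in the generality in which APEVE works.

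**Question 1.1.** *How small can the regret be for an algorithm that must work inside any given policy class? Can this regret be reached with $O(HSA\log\log K)$ switches?*

| Result | Policy class | Regret | Switches |
|---|---|---|---|
| Zhang et al. (2022) | all policies | $\widetilde O(\sqrt{H^3SAK})$ | $O(H+\log\log K)$, randomized policies |
| APEVE | any $\Pi$ | $\widetilde O(\sqrt{H^5S^2AK})$ | $O(HSA\log\log K)$ |
| **Theorem 5.1** | size $\le\Phi$ | $O(\sqrt{H^3SAK(\min\{S,\log\Phi\}+\iota)})$ | $O(HSA\log\log K)$ |
| **Theorem 5.1**† | any $\Pi$ | $O(\sqrt{H^2SAK(S+\iota)})$ | $O(HSA\log\log K)$ |
| Domingues et al. (2021) | all policies | $\Omega(\sqrt{H^3SAK})$ | unlimited |
| **Theorem 4.1** | stationary | $\Omega(\sqrt{H^3S^2AK})$ | unlimited |
| **Theorem 4.2(a)** | size $\le\Phi$ | $\Omega(\sqrt{H^3SAK\min\{S,\log\Phi\}})$ | unlimited |
| **Theorem 4.2(b)** | at most $R$ edits | $\Omega(\sqrt{H^3SARK/\log R})$ | unlimited |
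| **Theorem 4.2(c)**† | stationary | $\Omega(\sqrt{H^2S^2AK/\log S})$ | unlimited |

*Table 1: Leading terms, with new results in bold. Here $\iota=\log(8HSA/\delta)$ for failure probability $\delta$, and † marks time-homogeneous MDPs.*

**Our contributions.**

- We prove that the stationary policies form a hardest class, with regret $\Omega(\sqrt{H^3S^2AK})$ (Theorem 4.1). The corresponding sample complexity bound holds even when only the final output has to be stationary.
- We prove lower bounds for classes of a given size, for policies within a given local switching distance of a baseline, and for time-homogeneous MDPs (Theorem 4.2).
- We match these bounds, the last two up to logarithms, by changing the fine exploration step and the schedule of APEVE (Theorem 5.1).

**What do the lower bounds cover?** They concern learners that must stay in $\Pi$, and in our instances $\Pi$ contains no optimal policy of the MDP. They show that no algorithm as general as APEVE has a better dependence on $S$. They do not apply to the class of all policies.

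**Related work.** The unrestricted minimax regret is $\widetilde\Theta(\sqrt{H^3SAK})$, and it is $\widetilde O(\sqrt{H^2SAK})$ for time-homogeneous MDPs (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2022). Competing with a policy class is known as agnostic RL. Jia et al. (2023) observe that in tabular MDPs its cost is linear in $SA$, since their learner may output a policy outside the class. We show that forbidding this costs a factor $S$.

The closest lower bound is the $S^2A$ bound for reward-free exploration of Jin et al. (2020), extended to time-dependent transitions by Ridel and Cohen (2026). There the reward is chosen after exploration, which forces the learner to estimate whole transition distributions. Here there is one reward, known in advance, and the learner only has to locate one good state-action pair. Reward-free upper bounds of order $H^3S^2A$ are due to Ménard et al. (2021) and Li et al. (2024).

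**A remark on techniques.** The tree followed by perturbed uniform distributions comes from Jin et al. (2020). Multiplying the number of arms by $H$ through arrival times comes from Domingues et al. (2021). Our two indistinguishability lemmas are versions of soft covering (Wyner, 1975) and of moment matching for the $\ell_1$ norm (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011).

The new step is to make the value of an arm one of these hard functionals by tying actions together. In particular, we build an MDP that checks whether a stationary policy spells a codeword, using the step counter as its memory. The upper bound combines APEVE with an optimal design of Kiefer–Wolfowitz type, as used by Zhang et al. (2022).

## 2 Problem Setup

**Episodic reinforcement learning.** An MDP has $S$ states, actions $\{0,\dots,A-1\}$, horizon $H\ge2$ and a fixed initial state. The rewards $r_h(s,a)\in[0,1]$ are known and the transitions $P_h(\cdot\mid s,a)$ are unknown. The MDP is *time-homogeneous* if neither depends on $h$.

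Unless stated otherwise, a policy is a deterministic map $(h,s)\mapsto\pi_h(s)$, with value $V^\pi$. It is *stationary* if $\pi_h$ does not depend on $h$.

**Regret.** The learner is given a nonempty class $\Pi$. A possibly randomized algorithm is *proper* if its policies $\pi^1,\dots,\pi^K$ all lie in $\Pi$. Its regret is
$$\mathrm{Regret}_\Pi(K)=\sum_{t=1}^K\Big(\max_{\pi\in\Pi}V^\pi-V^{\pi^t}\Big).$$

**Switching cost.** The global switching cost counts the $t$ with $\pi^t\ne\pi^{t+1}$. The local switching distance between two policies counts the pairs $(h,s)$ on which they differ (Bai et al., 2019).

**Hardness.** For a given $K$, we call $\Pi$ *$\rho$-hard* on a family of MDPs if both of the following hold.

1. For every proper algorithm, some MDP in the family gives $\mathrm{Regret}_\Pi(K)\ge\rho$ with probability at least $1/2$.
2. Consider any algorithm that explores for $K$ episodes with arbitrary policies, possibly randomized and history-dependent, and outputs $\hat\pi\in\Pi$. Some MDP in the family gives $\max_{\pi\in\Pi}V^\pi-V^{\hat\pi}\ge\rho/K$ with probability at least $1/2$.

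Logarithms are natural unless marked, and $c,C$ denote positive universal constants. In the lower bounds we assume, for a large universal constant $C_0$,
$$A\ge3,\qquad H\ge C_0\log(2S),\qquad S\ge C_0\log(2H),\qquad K\ge C_0HS^2A\log^2S.\tag{1}$$

## 3 Hard Instances and Explanation

Fix $\varepsilon\in(0,1]$ and an integer $m\le S/8$. There are $2m$ *test states* $(j,\sigma)\in[m]\times\{\pm1\}$. For $z\in[-1,1]^m$, define a distribution on them by
$$p_z(j,\sigma)=\frac{1+\sigma\varepsilon z_j}{2m}.$$
At a test state, action $0$ *rejects* and every other action *accepts*.

The MDP has two absorbing states, *good* and *bad*. The only reward is $1$ at the good state in each of the last $H'=\lfloor H/2\rfloor$ steps. Transitions not described below lead to the bad state.

**Selecting an arm.** Let $\ell_1=\lfloor\log_2(H/8)\rfloor$ and $\ell_2=\lfloor\log_2(S/16)\rfloor$. The episode starts at $c_1$, the first of the states $c_1,\dots,c_{\ell_1+1}$.

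At $c_l$ with $l\le\ell_1$, action 1 leads to $c_{l+1}$. Action 2 leads to a delay state. This state moves to $c_{l+1}$ at steps $h\equiv l\pmod{2^{\ell_1-l}}$ and otherwise stays put. By induction, $c_l$ is reached at a step congruent to $l$ modulo $2^{\ell_1-l+1}$, and action 2 adds a delay of exactly $2^{\ell_1-l}$. So the $2^{\ell_1}$ action sequences reach $c_{\ell_1+1}$ at distinct steps.

The state $c_{\ell_1+1}$ is the root of a binary tree of depth $\ell_2$, traversed with actions 1 and 2. An *arm* is a triple (arrival step, leaf, nonzero action), and taking that action at that leaf and step *pulls* the arm. The number of arms is
$$M=2^{\ell_1+\ell_2}(A-1)\in[HSA/1024,\;HSA].$$
Every arm can be pulled by a stationary policy. Every pull happens before step $\tau=\lfloor H/3\rfloor$, and requires exactly $\ell_1+\ell_2+1$ nonzero actions.

**Three branches.** Arm $i$ has an unknown vector $z_i\in[-1,1]^m$. Pulling it leads, with probability $1/3$ each, to a test state drawn from $p_{z_i}$, to a *reference state*, or to an *audit state*. The agent stays there until step $\tau$.

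- At step $\tau$, a test state leads to good if accepted and to bad if rejected.
- At step $\tau$, the reference state leads to a uniformly random test state. At step $\tau+1$, a test state leads to bad if accepted and to good if rejected.
- The audit state starts the procedure below.

Suppose a policy pulls arm $i$, accepts the set $U$ at step $\tau$, and accepts $U'$ at step $\tau+1$. Let $\mathrm{pass}$ be the probability that the audit ends in the good state. The value of the policy is
$$\frac{H'}3\Big(p_{z_i}(U)+1-\frac{|U'|}{2m}+\mathrm{pass}\Big).\tag{2}$$
Put $u_j(U)=\mathbb 1\{(j,+1)\in U\}-\mathbb 1\{(j,-1)\in U\}$. Then
$$p_z(U)-\frac{|U|}{2m}=\frac{\varepsilon}{2m}\langle u(U),z\rangle.\tag{3}$$

**The audit.** Let $m=bq$ and split $[m]$ into $b$ blocks of length $q=O(\log S)$. Let $\mathcal C_0$ be a subgroup of $\{\pm1\}^q$ under the coordinatewise product, and let $\mathcal C=\mathcal C_0^{\,b}$. Call a block *valid* if the restriction of $u(U)$ to it lies in $\mathcal C_0$.

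Validity is a system of equations modulo 2 in the acceptance indicators of the block's test states $x_1,\dots,x_{2q}$. There are $q$ equations saying that exactly one of $(j,\pm1)$ is accepted. At most $q$ more express the parity checks of $\mathcal C_0$. Repeat equations so that there are exactly $2q$.

The audit checks a uniformly random equation $t\in[2q]$ in a uniformly random block. It maintains this invariant:

> The agent visits $x_l$ at step $\tau+2(t+l)+e$, where $e\in\{0,1\}$ is the parity of the number of accepted states among $x_1,\dots,x_{l-1}$ that occur in equation $t$.

The audit state starts the invariant through step-dependent exit probabilities. At $x_l$, the step determines $t$ and $e$, and the action then determines the new parity $e'$. The agent is sent to $x_{l+1}$ in $2+e'-e\in\{1,2,3\}$ steps, using two relay states placed before each test state. From $x_{2q}$ it goes to good if equation $t$ holds and to bad otherwise.

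The audit ends by step $\tau+8q+2\le H/2$. The whole construction uses at most $2\ell_1+2^{\ell_2+1}+6m+4\le S$ states. Both inequalities follow from (1).

**Lemma 3.1.** *Let $F_{\mathcal C}(z)=\max_{u\in\mathcal C}\langle u,z\rangle/m$. If $\varepsilon\le1/(2q)$, the best stationary policy that pulls arm $i$ has value $\frac{H'}3\big(2+\frac\varepsilon2F_{\mathcal C}(z_i)\big)$.*

*Proof.* A stationary policy accepts the same set $U$ at every step. By (2) and (3), its value is
$$\frac{H'}3\Big(1+\frac{\varepsilon}{2m}\langle u(U),z_i\rangle+\mathrm{pass}\Big).$$
Suppose a fraction $f$ of the blocks is invalid. Making those blocks valid lowers the middle term by at most $\varepsilon f$, and raises $\mathrm{pass}$ by at least $f/(2q)$. So the maximum is attained with $u(U)\in\mathcal C$, where $\mathrm{pass}=1$. ∎

An unrestricted policy earns $H'$ here without any learning. It accepts at step $\tau$, rejects at step $\tau+1$, and follows a codeword afterwards. All the difficulty comes from the restriction.

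## 4 Main Lower Bounds

**Theorem 4.1 (Stationary policies).** *Under (1), the class of stationary policies is $c\sqrt{H^3S^2AK}$-hard on MDPs with $S$ states, $A$ actions and horizon $H$.*

**Theorem 4.2 (Other classes and homogeneous transitions).** *Assume (1).*

*(a) For every $\Phi\ge(HSA)^2$, some class of at most $\Phi$ policies, not depending on $K$, is $c\sqrt{H^3SAK\min\{S,\log\Phi\}}$-hard.*

*(b) Let $R$ be an integer with $C_0\log(HS)\le R\le S/8$. The class of policies within local switching distance $R$ of any given policy is $c\sqrt{H^3SARK/\log R}$-hard.*

*(c) The class of stationary policies is $c\sqrt{H^2S^2AK/\log S}$-hard on time-homogeneous MDPs.*

**Sample complexity.** Let $\eta\le cH/\log S$. By Theorem 4.1, finding a stationary policy within $\eta$ of the best stationary policy, with probability above $1/2$, takes $\Omega(H^3S^2A/\eta^2)$ episodes. Up to logarithms, this is the cost of reward-free exploration, although there is only one known reward.

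**Randomized stationary policies.** In our instances, the action at any given state affects the trajectory at most once per episode. A randomized stationary policy therefore behaves as a mixture of deterministic stationary ones. The regret bounds of Theorems 4.1 and 4.2(c) hold in expectation for this larger class.

## 5 A Matching Low-Switching Algorithm

We treat two cases together.

- In general, a *site* $x$ is a triple $(h,s,a)$. Put $D=HSA$ and $\Lambda=\min\{S,\log|\Pi|\}$.
- If the MDP is known to be time-homogeneous, a site is a pair $(s,a)$. Put $D=SA$ and $\Lambda=S$.

If $K<400(HSA)^2$, the algorithm runs one member of $\Pi$ throughout. Otherwise, let $J=O(\log\log K)$ be the least positive integer with $8^{-(3/2)^{J-1}}\le K^{-1/2}$. For $k\in[J]$, set
$$y_k=\max\{8^{-(3/2)^{J-k}},K^{-1/2}\},\quad n_k=HSA\Big\lfloor\frac{y_kK}{HSA}\Big\rfloor,\quad \delta_k=\frac{\delta}{2^{J-k+1}},\quad \iota_k=\log\frac{8HSA}{\delta_k}.$$
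With a large universal constant $C_1$, the confidence width is
$$\omega_k=C_1\Big(H\sqrt{\frac{D(\Lambda+\iota_k)}{n_k}}+\frac{S^3A^2H^5\iota_k}{n_k}\Big).$$

**Algorithm 1 (APEVE with optimal design).** Start from $\phi^1=\Pi$. For $k=1,\dots,J$:

1. **Crude exploration.** Run the Crude Exploration routine of Qiao et al. on $\phi^k$, with $n_k$ episodes and failure probability $\delta_k/2$ (Lemma D.1). It returns a set $\mathcal F$ of transitions and a kernel $P^{int}$. Let $\bar d^\pi(x)$ be the expected number of visits to $x$ under $\pi$ and $P^{int}$.
2. **Design.** Over mixtures $\mu=\sum_lw_l\bar d^{\pi_l}$ with $\pi_l\in\phi^k$, maximize $\sum_x\log\mu(x)$. The sum runs over sites with $\bar d^\pi(x)>0$ for some $\pi\in\phi^k$. By Carathéodory's theorem, $D+1$ policies suffice.
3. **Fine exploration.** Use $3D$ slots of $n_k/D$ episodes each. Run $\pi_l$ in $\lceil w_lD\rceil$ slots, and run any member of $\phi^k$ in the slots left over.
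4. **Estimation.** Call $x$ *frequent* if $n_k\mu(x)\ge32H\iota_k$. Estimate its transition by the empirical distribution of its first $N_x=\lceil n_k\mu(x)/8\rceil$ samples from Step 3. Use an arbitrary distribution at other sites, or if there are too few samples. Redirect the transitions in $\mathcal F$ to a zero-reward absorbing state. Let $\widehat V^\pi$ be the value in this model.
5. **Elimination.** Set $\phi^{k+1}=\{\pi\in\phi^k:\widehat V^\pi\ge\max_{\pi'\in\phi^k}\widehat V^{\pi'}-2\omega_k\}$.

Run any member of $\phi^{J+1}$ in the remaining episodes.

**Theorem 5.1.** *Let $K\ge16$, $\delta\in(0,1)$ and $\iota=\log(8HSA/\delta)$. For every class $\Pi$, Algorithm 1 is proper and can switch only at $O(HSA\log\log K)$ episodes fixed in advance. With probability at least $1-\delta$,*
$$\mathrm{Regret}_\Pi(K)\le CH\sqrt{D(\Lambda+\iota)K}+CS^3A^2H^5K^{1/4}\,\iota\,(\log\log K)^2.$$

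**Take-away of Theorem 5.1.** Assume (1) and $S\ge\log A$, and let $K$ exceed a fixed polynomial in $H,S,A$. For stationary policies, the smallest regret that can be guaranteed with probability $2/3$ is
$$\Theta\big(\sqrt{H^3S^2AK}\big),$$
and no class is harder by more than a constant. For the worst class of size at most $\Phi$, where $\Phi\ge(HSA)^2$, it is $\Theta(\sqrt{H^3SAK\min\{S,\log\Phi\}})$. No logarithmic factors are hidden.

The class in Theorem 4.2(b) has at most $(HSA)^R$ members, so parts (b) and (c) are tight up to logarithms. The switching cost is also optimal for an algorithm that handles every class, since the class of all deterministic policies already needs $\Omega(HSA\log\log K)$ switches (Qiao et al., 2022, Theorem 4.2).

## 6 Proof Overview

### 6.1 Functionals that hide an arm's value

For a prior $\nu$ on $[-1,1]^m$, let $Q^n_\nu$ be the law of $n$ independent samples from $p_z$, where $z\sim\nu$ is drawn once.

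**Definition 6.1.** A function $F$ on $[-1,1]^m$ is *$(g,\lambda)$-hidden* if there are priors $\nu_0,\nu_1$ and a number $F_0$ such that:

- $F\le F_0$ almost surely under $\nu_0$, and $F\ge F_0+g$ almost surely under $\nu_1$;
- $\mathrm{TV}(Q^n_{\nu_0},Q^n_{\nu_1})\le1/4$ whenever $n\varepsilon^2\le\lambda m$.

In an ordinary bandit, $1/\varepsilon^2$ pulls reveal a gap of $\varepsilon$. A hidden functional needs about $m$ times as many.

**Lemma 6.2.** *Let $q$ be a sufficiently large multiple of 16. There is a subgroup $\mathcal C_0\subseteq\{\pm1\}^q$ of size $2^{q/16}$ such that, for every $1\le b\le e^{q/80}$, the function $F_{\mathcal C}$ with $\mathcal C=\mathcal C_0^{\,b}$ is $(1/2,1/128)$-hidden.*

**Lemma 6.3.** *For sufficiently large $m$, the function $\|z\|_1/m$ is $(c/\log m,\;e^{-3}\log m)$-hidden.*

### 6.2 From one arm to many

**Lemma 6.4.** *Let $F$ be $(g,\lambda)$-hidden, let $M\ge16$, and suppose $\varepsilon=\sqrt{\lambda mM/(8K)}\le1$. Consider a class $\Pi$ and MDPs indexed by $(z_1,\dots,z_M)$ with these properties.*

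1. *An episode pulls at most one arm. It depends on the $z_i$ only through at most one draw from $p_{z_i}$, where $i$ is the arm pulled.*
2. *Each policy in $\Pi$ either always pulls the same arm, or pulls none and has value 0.*
3. *The best policy in $\Pi$ that pulls arm $i$ has value $v+\kappa\varepsilon F(z_i)$, for fixed $v$ and $\kappa>0$.*

*Then $\Pi$ is $\kappa g\sqrt{\lambda mMK/32}$-hard on this family.*

### 6.3 Combining the pieces

*Proof of Theorem 4.1.* Take $q=16\lceil5\log S\rceil$ and $b=\lfloor S/(8q)\rfloor$. Then $b\le e^{q/80}$ and $m=bq\in[S/16,S/8]$. Build the MDPs of Section 3 with the code from Lemma 6.2 and with $\varepsilon$ as in Lemma 6.4.

By (1), $\varepsilon^2\le1/(C_0\log^2S)$, so $\varepsilon\le1/(2q)$. Lemma 3.1 gives property 3 with $\kappa=H'/6$. Properties 1 and 2 hold by construction. Since $g$ and $\lambda$ are constants and $mM\ge cHS^2A$, Lemma 6.4 gives the theorem. ∎

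The upper bound rests on the following evaluation guarantee.

**Lemma 6.5.** *Conditionally on the earlier stages, with probability at least $1-\delta_k$, stage $k$ of Algorithm 1 satisfies $|\widehat V^\pi-V^\pi|\le\omega_k$ for all $\pi\in\phi^k$.*

The remaining proofs are in the appendices.

## 7 Conclusion and Future Works

Among algorithms that work inside an arbitrary policy class, the regret of APEVE is optimal in $S$, $A$ and $K$ up to logarithms. It can be improved by exactly a factor $H$ without increasing the order of the switching cost. The stationary policies already attain the worst case.

Three questions remain. We do not know whether the logarithmic gaps in Theorem 4.2(b,c) are real. Our upper bound is tight only for polynomially large $K$. Finally, Algorithm 1 optimizes over $\Pi$ and is not computationally efficient in general.

## Appendix A. Proofs of lemmas regarding hidden functionals

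In $n$ samples from $p_z$, the indices $j$ are uniform and independent of $z$. Let $n_j$ count the samples with index $j$, and let $Y_j\in\{\pm1\}^{n_j}$ list their signs. Given $z$ and the indices, all signs are independent, and those in $Y_j$ have mean $\varepsilon z_j$. The multinomial factorial moments give
$$\mathbb E\prod_{j\in W}n_j\le(n/m)^{|W|}\quad(W\subseteq[m]),\qquad \mathbb E\binom{n_j}{l}\le\frac{(n/m)^l}{l!}.\tag{4}$$
We also use that conditioning a prior on an event of probability $1-\gamma$ changes $Q^n_\nu$ by at most $\gamma$ in total variation.

### Proof of Lemma 6.2

**The code.** For a subgroup $\mathcal C$, let $\mathcal C^\perp$ be the family of sets $W$ with $\prod_{j\in W}u_j=1$ for all $u\in\mathcal C$.

Choose $\mathcal C_0$ uniformly among subgroups of size $2^{q/16}$. Its dual is a uniformly random subspace of $\mathbb F_2^q$ of dimension $15q/16$. It therefore contains any given nonempty $W$ with probability at most $2^{-q/16}$. So we can fix $\mathcal C_0$ with
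$$\sum_{\emptyset\ne W\in\mathcal C_0^\perp}64^{-|W|}\le2^{-q/16}(65/64)^q\le e^{-q/40}.$$
The dual of $\mathcal C=\mathcal C_0^{\,b}$ is the product of the block duals. Hence, for large $q$,
$$\sum_{\emptyset\ne W\in\mathcal C^\perp}64^{-|W|}\le(1+e^{-q/40})^b-1\le\exp(e^{-q/80})-1\le\frac1{16}.\tag{5}$$

**A random codeword looks like a random string.** Let $\nu_1$ be uniform on $\mathcal C$ and let $\nu$ be uniform on $\{\pm1\}^m$. Condition on the indices. Let $f_j^\pm$ be the law of $Y_j$ when $z_j=\pm1$, and put
$$\theta_j=\frac{f_j^+(Y_j)-f_j^-(Y_j)}{f_j^+(Y_j)+f_j^-(Y_j)}.$$
Under $Q^n_\nu$, the $\theta_j$ are conditionally independent with mean zero. Their conditional second moments are
$$\sum_y\frac{(f_j^+-f_j^-)^2}{2(f_j^++f_j^-)}\le\sum_y\Big(\sqrt{f_j^+}-\sqrt{f_j^-}\Big)^2=2-2(1-\varepsilon^2)^{n_j/2}\le2n_j\varepsilon^2.$$

The likelihood ratio of $Q^n_{\nu_1}$ to $Q^n_\nu$ is
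$$\frac1{|\mathcal C|}\sum_{u\in\mathcal C}\prod_j(1+u_j\theta_j)=\sum_{W\in\mathcal C^\perp}\prod_{j\in W}\theta_j.$$
The terms on the right are orthogonal. If $n\varepsilon^2\le m/128$, then (4) and (5) give
$$\chi^2(Q^n_{\nu_1}\,\|\,Q^n_\nu)\le\sum_{\emptyset\ne W\in\mathcal C^\perp}(2n\varepsilon^2/m)^{|W|}\le\frac1{16}.$$
Thus $\mathrm{TV}(Q^n_{\nu_1},Q^n_\nu)\le1/8$.

**A random string is far from the code.** Under $\nu_1$ we have $F_{\mathcal C}=1$. By Hoeffding's inequality and a union bound,
$$\nu(F_{\mathcal C}>1/2)\le2^{m/16}e^{-m/8}\le1/8.$$
Take $\nu_0$ to be $\nu$ conditioned on $F_{\mathcal C}\le1/2$. The triangle inequality finishes the proof. ∎

### Proof of Lemma 6.3

We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate stated after it. There is a constant $c_1>0$ such that, for every even $L\ge2$, two probability measures $\zeta_0,\zeta_1$ on $[-1,1]$ have equal moments up to order $L$ and satisfy
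$$\int|t|\,d\zeta_1-\int|t|\,d\zeta_0\ge c_1/L.$$
Let $L$ be the least even integer with $L\ge\log(8m)$, and consider the product priors $\zeta_0^{\otimes m}$ and $\zeta_1^{\otimes m}$.

Condition on the indices. Given $z_j$, the density of $Y_j$ relative to uniform signs is $\sum_l(\varepsilon z_j)^le_l(Y_j)$, where $e_l$ is the $l$-th elementary symmetric polynomial. Under uniform signs, the $e_l$ are orthogonal with squared norms $\binom{n_j}l$.

The moments of $\zeta_0$ and $\zeta_1$ agree up to order $L$ and always differ by at most 2. By Cauchy–Schwarz, the two mixture laws of $Y_j$ are within total variation
$$\Big(\sum_{l>L}\varepsilon^{2l}\binom{n_j}l\Big)^{1/2}.$$

Both mixtures are products over $j$. Sum over $j$, then average over the indices using Jensen's inequality and (4). If $n\varepsilon^2/m\le e^{-3}L$, the total variation is at most
$$m\Big(\sum_{l>L}\frac{(e^{-3}L)^l}{l!}\Big)^{1/2}\le m\,(e^{-3L}e^L)^{1/2}=me^{-L}\le\frac18.$$

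Finally, condition each product prior on $\|z\|_1/m$ being within $c_1/(4L)$ of its mean. By Hoeffding's inequality, each event fails with probability at most $2\exp(-mc_1^2/(8L^2))\le1/16$. The conditioned priors satisfy Definition 6.1 with $g=c_1/(2L)$. ∎

## Appendix B. Proof of Lemma 6.4

Give each arm $i$ an infinite list of independent samples from $p_{z_i}$. Each pull of the arm consumes its next entry. Put all other randomness, of both the algorithm and the MDP, into an independent seed.

Let $T_i$ be the number of pulls of arm $i$. Let $\hat\imath$ be the arm pulled by the output policy, with $\hat\imath=0$ if there is no output or it pulls no arm. Put
$$n=\lfloor8K/M\rfloor\le K/2,\qquad E_i=\{T_i\le n,\ \hat\imath\ne i\}.$$

Under $\mathbb P_0$, draw all $z_i$ independently from $\nu_0$. Since $\sum_iT_i\le K$,
$$\sum_i\mathbb P_0(E_i^c)\le\frac K{n+1}+1\le\frac M4.$$
So some arm $i$ has $\mathbb P_0(E_i)\ge3/4$.

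Under $\mathbb P_i$, draw $z_i$ from $\nu_1$ instead. The event $E_i$ is determined by the seed, the other lists, and the first $n$ entries of list $i$. Since $n\varepsilon^2\le\lambda m$, Definition 6.1 gives $\mathbb P_i(E_i)\ge1/2$. By averaging, we can fix vectors for which $E_i$ has probability at least $1/2$, $F(z_i)\ge F_0+g$, and $F(z_{i'})\le F_0$ for all $i'\ne i$.

In this MDP, every member of $\Pi$ that pulls another arm is suboptimal by at least $\kappa\varepsilon g$. So is every member that pulls no arm, because its value is 0 and all values are nonnegative.

On $E_i$, a proper algorithm therefore has regret at least
$$\kappa\varepsilon gK/2=\kappa g\sqrt{\lambda mMK/32}.$$
On the same event, an output in $\Pi$ is suboptimal by at least $\kappa\varepsilon g$. ∎

## Appendix C. Proof of Theorem 4.2

In each part we choose $\varepsilon$ as in Lemma 6.4. Condition (1) ensures that $\varepsilon\le1$ and that $m$ and $M$ are large enough. Properties 1 and 2 hold by construction, so we check property 3.

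For (a) and (b), use the MDPs of Section 3, but send the audit state straight to the good state. Then (2) holds with $\mathrm{pass}=1$.

**Part (a).** Let $m$ be the largest multiple of 16 not exceeding $\min\{S/8,\log\Phi\}$. Take $\mathcal C$ from Lemma 6.2 with $q=m$ and $b=1$.

For each arm and each $u\in\mathcal C$, include one policy that pulls this arm and has $U=\{(j,u_j):j\in[m]\}$ and $U'=\emptyset$. The class has size $M2^{m/16}\le\Phi^{1/2}\Phi^{1/16}\le\Phi$.

By (2) and (3), its best value through arm $i$ is $\frac{H'}3\big(\frac52+\frac\varepsilon2F_{\mathcal C}(z_i)\big)$. Lemma 6.4 gives the claim.

**Part (b).** By relabeling actions at each $(h,s)$, we may assume the baseline always plays 0. Let $m=R-(\ell_1+\ell_2+1)\ge R/2$.

A policy that pulls arm $i$ has at most $m$ edits left, so $|U|\le m$. Expression (2) is maximized by taking $U'=\emptyset$ and letting $U$ be the $m$ most likely test states. These can be taken to be the more likely state of each pair, since that state has probability at least $1/(2m)$ and the other has at most $1/(2m)$.

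The best value is thus $\frac{H'}3\big(\frac52+\frac{\varepsilon}{2m}\|z_i\|_1\big)$. Lemmas 6.3 and 6.4 give hardness $cH\sqrt{mMK/\log m}$, as claimed.

**Part (c).** Now the transitions cannot depend on the step. We use the time remaining in the episode to reverse the preference between accepting and rejecting.

Start at the root of the binary tree of Section 3, and let the arms be the pairs (leaf, nonzero action). Then $SA/64\le M\le SA$. Take $m=\lfloor S/8\rfloor$.

Arm $i$ leads with probability $1/2$ to a test state drawn from $p_{z_i}$, and otherwise to a waiting state. At each step, the waiting state moves with probability $1/H$ to a uniformly random test state. At a test state:

- Accepting leads to an absorbing state with reward $\xi$ per step.
- Rejecting leads to a state with reward 1 per step, which falls to the bad state with probability $1/H$ after each step.

All other rewards are zero. Put $\gamma=1-1/H$. If $t$ steps remain after the test, accepting earns $\xi t$ and rejecting earns
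$$f(t)=\sum_{l=0}^{t-1}\gamma^l=H(1-\gamma^t).$$

On the direct branch, $t_1=H-\ell_2-2\ge H/2$ steps remain. On the waiting branch, $t_2=\max\{t_1-G,0\}$ steps remain, where $G\ge1$ is geometric with parameter $1/H$ and independent of the test state. Choose
$$\xi=\frac{f(t_1)+\mathbb Ef(t_2)}{t_1+\mathbb Et_2}\in[0,1].$$
The advantage of accepting is then $\alpha=\xi t_1-f(t_1)$ on the direct branch. Its expectation on the waiting branch is $-\alpha$.

A stationary policy that pulls arm $i$ and accepts $U$ therefore has value
$$v+\frac\alpha2\Big(p_{z_i}(U)-\frac{|U|}{2m}\Big),\qquad v=\frac{f(t_1)+\mathbb Ef(t_2)}2.$$
By (3), the maximum over $U$ is $v+\frac\alpha4\varepsilon\|z_i\|_1/m$.

It remains to show $\alpha\ge cH$. Substituting $\xi$ gives
$$\alpha=\frac{t_1}{t_1+\mathbb Et_2}\;\mathbb E\Big[f(t_2)-\frac{t_2f(t_1)}{t_1}\Big].$$
The first factor is at least $1/2$. The integrand is nonnegative, because $f(t)/t$ decreases in $t$.

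If $t_2\in[H/8,H/4]$, then $2t_2\le t_1$, so the integrand is at least
$$f(t_2)-\tfrac12f(2t_2)=\tfrac H2(1-\gamma^{t_2})^2\ge\tfrac H2(1-e^{-1/8})^2.$$
This interval contains at least $H/16$ integers, and each has probability at least $\gamma^H/H\ge1/(4H)$. Hence $\alpha\ge cH$. Lemmas 6.3 and 6.4, with $\kappa=\alpha/4$, complete the proof. ∎

## Appendix D. Proof of Theorem 5.1

We use two published results. For a set $\mathcal F$ of tuples $(h,s,a,s')$, let $\widetilde P$ be the true kernel with those transitions redirected to a zero-reward absorbing state. Write $d^\pi(x)$ and $\widetilde V^\pi$ for visit expectations and values under $\widetilde P$. The true expected number of visits to $x$ is at least $d^\pi(x)$.

**Lemma D.1** (Qiao et al., 2022, Algorithm 2 and Lemmas E.2, E.3, E.5, E.9, E.12, with the confidence parameter rescaled). *Let $\phi$ be any set of deterministic policies and let $n$ be a positive multiple of $HSA$. Crude Exploration runs $HSA$ members of $\phi$ for $n/(HSA)$ episodes each, and returns $\mathcal F$ and $P^{int}$. With probability at least $1-\delta'$, for all $\pi\in\phi$ and all $x=(h,s,a)$,*
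$$\tfrac14\bar d^\pi(x)\le d^\pi(x)\le3\bar d^\pi(x),\qquad 0\le V^\pi-\widetilde V^\pi\le\frac{CS^3A^2H^5\log(2HSA/\delta')}n.$$

Summing over $h$ gives the first pair of inequalities for sites $(s,a)$ too.

**Lemma D.2** (Agrawal, 2020). *Let $\hat p$ be the empirical distribution of $N$ independent samples from a distribution $p$ on $S$ points. For $0\le t<N$, we have $\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/N)^{-(S-1)}$.*

Write $\mathsf h^2=\sum_s(\sqrt{\hat p(s)}-\sqrt{p(s)})^2$. Then $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\min\{2,\mathrm{KL}\}$. Taking $t=N/2$ in Lemma D.2 gives
$$\mathbb P\big(\mathsf h^2>2(S+a)/N\big)\le e^{-a}\qquad(a>0).\tag{6}$$
Also, $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$. So for any two distributions and any function $f$,
$$|(\hat p-p)f|\le2\,\mathsf h\sqrt{\mathbb E_pf^2}+\mathsf h^2\|f\|_\infty.\tag{7}$$

### Proof of Lemma 6.5

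Write $n=n_k$. Condition on the outcome of Step 1, and assume the event of Lemma D.1. Sites excluded from the design have $d^\pi(x)=0$ for all $\pi\in\phi^k$, so we ignore them.

**Coverage.** The derivative of the design objective in the direction $\bar d^\pi-\mu$ is nonpositive. Hence $\sum_x\bar d^\pi(x)/\mu(x)\le D$, and
$$\sum_x\frac{d^\pi(x)}{\mu(x)}\le3D\qquad\text{for all }\pi\in\phi^k.\tag{8}$$

**Samples.** Step 3 runs each $\pi_l$ for at least $w_ln$ episodes, so it visits $x$ at least $n\mu(x)/4$ times in expectation. Its episodes are independent, and each visits $x$ at most $H$ times. By the Chernoff bound, a frequent site receives fewer than $N_x$ visits with probability at most $\exp(-n\mu(x)/(32H))\le e^{-\iota_k}$.

Generate the transitions of Step 3 from independent lists of i.i.d. samples, one list per site. We analyze the estimate built from the first $N_x$ entries at each frequent site. It equals the algorithm's estimate whenever all frequent sites receive enough visits.

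Let $\mathsf h_x$ be the distance $\mathsf h$ between the estimated and true transitions at $x$. Redirecting $\mathcal F$ in both cannot increase it. By (6), each frequent site satisfies $\mathsf h_x^2\le16(S+\iota_k)/(n\mu(x))$, except with probability $e^{-\iota_k}$.

On these events, (8) gives, for every $\pi\in\phi^k$,
$$\Gamma_1:=\sum_{x\text{ frequent}}d^\pi(x)\mathsf h_x^2\le\frac{48D(S+\iota_k)}n,\qquad B:=\sum_{x\text{ not frequent}}d^\pi(x)\le\frac{96DH\iota_k}n.$$
Put $\Gamma=\sum_xd^\pi(x)\mathsf h_x^2\le\Gamma_1+2B$.

**Decomposition.** Fix $\pi$. Let $\widehat P$ be the estimated kernel, and put $\Delta_h=\widehat V_h^\pi-\widetilde V_h^\pi$. Let $\mathbb E$ denote expectation over a trajectory of $\pi$ under $\widetilde P$, with sites $x_1,\dots,x_H$. The two kernels agree at the absorbing state, where we set $\mathsf h=0$. Telescoping the Bellman equations gives
$$\widehat V^\pi-\widetilde V^\pi=\underbrace{\mathbb E\sum_h(\widehat P_h-\widetilde P_h)\widetilde V^\pi_{h+1}(s_h,a_h)}_{\mathrm I}+\underbrace{\mathbb E\sum_h(\widehat P_h-\widetilde P_h)\Delta_{h+1}(s_h,a_h)}_{\mathrm{II}}.$$

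**The second-order term.** The same telescoping, started at step $h$, gives
$$|\Delta_h(s_h)|\le H\,\mathbb E\Big[\sum_{h'\ge h}\mathsf h_{x_{h'}}\,\Big|\,s_h\Big].$$
By Jensen and Cauchy–Schwarz, $\mathbb E\Delta_h(s_h)^2\le H^3\Gamma$. Now (7) and Cauchy–Schwarz yield
$$|\mathrm{II}|\le2\sqrt{\Gamma\cdot H^4\Gamma}+H\Gamma\le3H^2\Gamma.$$

**The first-order term.** Sites that are not frequent contribute at most $HB$ to $|\mathrm I|$. Let $\mathrm I'$ be the contribution of the frequent sites.

Apply (7) to $\widetilde V^\pi_{h+1}$ minus its conditional mean. The expected conditional variances sum to the variance of the return, which is at most $H^2$. Hence, for all $\pi\in\phi^k$,
$$|\mathrm I'|\le2H\sqrt{\Gamma_1}+H\Gamma_1.\tag{9}$$

When sites are triples there is a second bound. For fixed $\pi$, the term $\mathrm I'$ is a sum of independent centered variables, one for each list entry used. An entry at $x$ has range at most $Hd^\pi(x)/N_x$. Since $d^\pi(x)\le1$, inequality (8) shows that the squared ranges sum to at most $24H^2D/n$.

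By Hoeffding's inequality and a union bound, except with probability $2e^{-\iota_k}$,
$$|\mathrm I'|\le H\sqrt{12D(\log|\Pi|+\iota_k)/n}\qquad\text{for all }\pi\in\phi^k.\tag{10}$$

**Conclusion.** Use the smaller of (9) and (10) when sites are triples, and use (9) otherwise. This gives
$$|\widehat V^\pi-\widetilde V^\pi|\le CH\sqrt{\frac{D(\Lambda+\iota_k)}n}+\frac{CH^2D(S+H\iota_k)}n.$$
Adding the bias from Lemma D.1 gives a total of at most $\omega_k$ when $C_1$ is large. The failure probability is at most $\delta_k/2+(2D+2)e^{-\iota_k}\le\delta_k$. ∎

### Proof of Theorem 5.1

If $K<400(HSA)^2$, the regret is at most $HK\le CS^3A^2H^5K^{1/4}$. Assume from now on that $K\ge400(HSA)^2$.

**Schedule.** We have $y_kK/2\le n_k\le y_kK$ and
$$\sum_ky_k\le\frac1{20}+\sum_{i\ge0}8^{-(3/2)^i}<\frac14.$$
Stage $k$ uses $4n_k$ episodes, so all stages fit within $K$ episodes. Each stage consists of $HSA+3D\le4HSA$ slots of predetermined length, and each slot runs one member of $\Pi$. This proves properness and the switching bound.

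**Regret.** Since $\sum_k\delta_k\le\delta$, Lemma 6.5 holds in all stages with probability at least $1-\delta$. On this event a best member of $\Pi$ is never eliminated, and every member of $\phi^{k+1}$ is within $4\omega_k$ of it. Therefore
$$\mathrm{Regret}_\Pi(K)\le4Hn_1+16\sum_{k=2}^Jn_k\omega_{k-1}+4K\omega_J.$$

Here $n_1\le\sqrt K$ and $n_J\ge K/16$. For $k\ge2$ we have $y_{k-1}\ge y_k^{3/2}$ and $y_k\ge K^{-1/2}$, so
$$\frac{n_k}{\sqrt{n_{k-1}}}\le\sqrt{2K}\,y_k^{1/4},\qquad\frac{n_k}{n_{k-1}}\le2K^{1/4}.$$
Also $\iota_{k-1}\le(J-k+3)\,\iota$. The sum $\sum_{k\ge2}y_k^{1/4}\sqrt{J-k+3}$ is bounded by a universal constant, because $y_k$ decays doubly exponentially in $J-k$.

The square-root terms thus sum to at most $CH\sqrt{D(\Lambda+\iota)K}$. The remaining terms sum to at most $CS^3A^2H^5K^{1/4}\iota J^2$. ∎
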